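# Convergence Spectrum of the Latent Variable Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The latent variable perceptron converges on linearly separable data for every number K of latent variables per label. We determine how convergence can depend on K beyond that case, with indicator features, small random initial weights and a fixed order of examples. Call a set of integers K ≥ 2 a *spectrum* if, on some fixed training set, the algorithm converges with high probability for K in the set and fails with high probability for the other K. We prove that the spectra are exactly the sets decidable in space polynomial in K. Each occurs on data that two latent variables per label can fit. With state features alone, the primes form a spectrum, and the smallest successful K has no computable bound in terms of the training set.

## 1 Introduction

A structured classifier with latent variables splits each label into K hidden subclasses, and its user has to choose K. Sun et al. [2009] trained such models by extending the structured perceptron [Collins, 2002]. They proved that their *latent perceptron* converges on linearly separable data, with a mistake bound polynomial in K.

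There is evidence that a generous K is safe. Sun et al. saw little change in accuracy on synthetic data when they supplied more latent variables than were needed. Buhai et al. [2020] found experimentally that surplus latent variables help to recover the true ones. For leaky ReLU networks on separable data, Brutzkus et al. [2018] proved a convergence bound independent of the width. They also gave a ReLU example on which small widths fail and large widths succeed.

However, the convergence theorem of Sun et al. covers only data that the ordinary perceptron already separates. Their Section 4 identifies the more useful condition: the best correct latent sequence should beat the best incorrect one. One might hope that this condition guarantees convergence once K is large enough.

On the other hand, simple training rules can compute. Chatziafratis et al. [2019] encoded polynomial-space computations in online gradient descent, and we borrow their idea of running a program by cycling through groups of examples. Abbe and Sandon [2018] and Welper [2020] built networks whose training emulates a given algorithm. These works tailor the size of the model, and in the first case the data, to the computation. They do not describe how success on one training set varies with the size of the model.

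In this paper we give that description for the latent perceptron with a fixed order of examples. The successful values of K can form any set decidable in space polynomial in K, even when two latent variables per label can fit the data. Conversely, whenever success or failure is highly probable for each K, the successful values form such a set.

## 2 Problem Definition and Background

An example is an observation sequence x with a gold label sequence y\*. Each label owns K latent variables, and Proj(h) is the label sequence of a latent sequence h.

We describe indicator features in a way that does not mention K. Each position of x carries a finite set of *attributes*, and each attribute has an *order*. An attribute i of order r at position j > r adds 1 to the coordinate (i, h_{j−r}, …, h_j) of the feature vector f(h,x). Order 0 gives state features. A *training set* is a finite list of examples, and its order is the largest order of its attributes. The experiments of Sun et al. use orders up to 2.

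```
Θ = Θ¹
repeat: for i = 1 … d
    h = argmax of Θ·f(h,x_i) over all h
    if Proj(h) ≠ y*_i                        (a mistake)
        h* = argmax of Θ·f(h,x_i) over h with Proj(h) = y*_i
        Θ = Θ + f(h*,x_i) − f(h,x_i)
```
*Figure 1: The latent perceptron. Exact ties are broken lexicographically.*

A run *converges* if it makes finitely many mistakes. On training sets of order r that are linearly separable with margin δ, Sun et al. bound the mistakes by 2T²M²/δ². Here T² ≤ K^{r+1}, and M bounds the norms of the feature vectors of the model without latent variables.

They draw Θ¹ at random near 0. Let m be the greatest length of an example. We call the initialization *admissible* if its coordinates are independent draws from one atomless distribution and always ‖Θ¹‖₁ < 1/m.

Then W = Θ − Θ¹ is an integer vector, and Θ¹ changes the difference of two scores by less than 1. Decoding therefore maximizes W·f, and Θ¹ only breaks ties. Almost surely it breaks every tie between distinct feature vectors. From now on, weights and scores refer to W.

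## 3 Convergence Analysis

The first definition is the relaxed separation of Sun et al.

**Definition 1.** A training set is *weakly separable* with K latent variables if some U satisfies, for all i,

max {U·f(h,x_i) : Proj(h) = y\*_i} > max {U·f(h,x_i) : Proj(h) ≠ y\*_i}.

**Definition 2.** Let S ⊆ {2,3,…} and 0 < ε ≤ 1/3. A training set has *spectrum S with error ε* if, for every K ≥ 2 and every admissible initialization, the probability of convergence is at least 1−ε when K ∈ S and at most ε when K ∉ S.

The name is borrowed from logic [Jones and Selman, 1974]. Some error must be allowed, because on weakly separable data Θ¹ may already be a separator. We say that S is decidable in space s(K) if a deterministic Turing machine, given K in binary, decides K ∈ S using s(K) tape squares.

**Theorem 1.** *Let 0 < ε ≤ 1/3 and S ⊆ {2,3,…}. Suppose that S is decidable in space O(log K) and put r = 0, or that it is decidable in space O(K^r) for an integer r ≥ 2. Then some training set with two labels and order at most r has spectrum S with error ε. It is weakly separable for every K ≥ 2, by a vector that uses only two latent variables per label. It can be computed from ε, the deciding machine and its space bound.*

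**Theorem 2.** *Fix a training set with any number of labels and any order. Every convergent run with an admissible initialization makes at most 2^{poly(K)} mistakes. If the training set has spectrum S with error 1/3, then S is decidable in space polynomial in K.*

Together these theorems characterize the spectra. They also rule out several natural extensions of the bound of Sun et al.

**Theorem 3.** *Fix 0 < ε ≤ 1/3. The following hold among two-label training sets that are weakly separable with two latent variables, with spectra taken with error ε.*

*(a) The primes, the set {2} and the empty set are spectra of training sets of order 0.*

*(b) For training sets of order 0 whose spectrum is promised to be empty or of the form {K₀, K₀+1, …}, it is undecidable which case holds. No computable function of the size of the training set bounds K₀.*

*(c) For each r ≥ 2, some training set of order at most r has spectrum {2,3,…} and, for every large K, forces at least 2^{K^r} mistakes with probability at least 1−ε.*

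The next two sections give the construction. All proofs are in the Appendix.

## 4 Programs on Latent Variables

We will use latent variables as interchangeable memory cells, so we first define programs for such a memory.

A *cell program* acts on a number of cells that it is not told. Each cell has a *colour* from a finite set and is initially *blank*. A *pebble* is a set of non-blank colours such that the program never lets two cells have colours in it. A cell with such a colour *carries* the pebble. A program of order r > 0 also has finitely many Boolean arrays, indexed by r-tuples of cells and initially 0.

The program has a finite set Q of *lines*, including a first line and an accepting line. Every non-accepting line q holds one instruction, and names a line q′ ≠ q for success and a line q″ ≠ q for failure. There are three instructions.

- **recolour(s,s′)** gives colour s′ to an arbitrary cell of colour s. It fails if there is none.
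- **take(A,p₁,…,p_r)** resets to 0 the entry of array A indexed by the carriers of pebbles p₁,…,p_r. It fails if the entry is already 0.
- **put(A,p₁,…,p_r)** sets that entry to 1. It is used only when the entry is 0.

Array instructions are used only when the named pebbles have carriers.

**Lemma 1.** *Under the hypothesis of Theorem 1, some cell program of order r, run on K−2 cells, accepts if K ∈ S and runs forever otherwise, whichever cells its instructions choose.*

We store the current line in one more cell, the *control cell*. There are now K−1 cells, all initially blank, and each has a *type*, which is a colour or a line.

A *rewrite rule* (I; s→s′), with s ∉ I, changes one cell of type s to s′, provided that such a cell exists and no cell has a type in I. We replace the program by this list of rules.

1. First comes (Q; blank → first line).
2. A line q holding recolour(s,s′) contributes ({s}; q→q″), (Q∖{q}; s→s′) and (∅; q→q′), in that order.
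3. A line q holding take contributes a *take rule*: if the line is q and the entry is 1, reset it and go to q′. This is followed by (∅; q→q″).
4. A line q holding put contributes a *put rule*: if the line is q, set the entry and go to q′.
5. Last comes the *stop rule*: if the line is the accepting line, stop.

The first rule acts exactly once and creates the control cell. The rules of line q execute its instruction if the current line is q, and otherwise do nothing. So repeated sweeps through the list run the program, with between 1 and |Q| instructions per sweep.

## 5 Construction of the Training Set

The labels are + and −. Nearly every position will have its label determined by an exclusive-or, which two latent variables per label can represent. We arrange the updates so that the algorithm ignores this pattern until the program accepts.

### 5.1 Tags and Pairs

With attributes of order 0, both decodings in Figure 1 work position by position. A position *fires* if its best variable has the wrong label. That variable is then *demoted*, losing 1 on each attribute of the position. The best variable with the gold label is *promoted*, gaining 1 on each. Positions that do not fire contribute nothing. All positions of an example are decoded before any weight changes.

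Take four attributes g₁,…,g₄ and define the *tags*

τ = {g₁,g₂}, τ̄ = {g₃,g₄}, σ = {g₁,g₃}, σ̄ = {g₂,g₄}.

For a set X of other attributes, the *pair* ⟨X⟩⁺ consists of two positions with attributes τ∪X and τ̄∪X and gold label +. The pair ⟨X⟩⁻ uses σ, σ̄ and gold label −. We write k⟨X⟩⁺ for k copies within one example.

The weights are *balanced* if each variable h has one common weight g(h) on g₁,…,g₄. Let w(h,i) be half the weight of h on any other attribute i, and let w(h,X) be the sum over i ∈ X. Both positions of a pair then give h twice the score

g(h) + w(h,X),

and we drop the factor 2. Suppose that a pair fires and that the best variable of each label is unique. Then g and each w(·,i), i ∈ X, rise by 1 at the promoted variable and fall by 1 at the demoted one. The weights stay balanced.

Ties could send the two positions to different variables. To prevent this we use a *split pair*, whose two positions are two consecutive examples. We use it only when X is a single attribute and one variable of the wrong label leads all other variables by at least 2.

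The first position of a split pair promotes one of the best gold-label variables. Its gain on X makes it the unique best gold-label variable at the second position, where the same wrong variable still leads. So a split pair has the effect of an ordinary pair, with the tie broken arbitrarily.

### 5.2 Encoding the Cells

Give each rule an injective integer ranking of the types. For (I; s→s′), the types in I rank highest and s comes next. For the other rules, lines rank above colours.

The *data attributes* of order 0 are e_s for each type s, two attributes o and ō for each rule, and p for each pebble p. With [·] denoting an indicator, a type s has the code v(s) given by

- v(s)[e_{s′}] = 2[s = s′] − 2[s′ = blank];
- v(s)[o] = −v(s)[ō] = rank(s) − rank(blank), using the ranking of that rule;
- v(s)[p] = 28 if s ∈ p, 14 if s is a line, and 0 otherwise.

Note that v(blank) = 0. Put Λ = max_s ‖v(s)‖₁ and N = 10Λ + 20.

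Each array A is also a data attribute, of order r. Every position that carries A is immediately preceded by r *address positions*. The j-th has gold label + and the single attribute p_j, the j-th pebble named in the rule.

The weights are *at rest* if they are balanced and satisfy three conditions.

**(R1)** Each label has one *dead* variable, with g = −3N and zero data weights. Its other K−1 variables are *live*. One live − variable has g = 6N, and all other live variables have g = 0.

**(R2)** The live + variables are the cells. A cell of type s has w = v(s) on the data attributes of order 0. The live − variables have the same multiset of types, with w = −v(s).

**(R3)** The half-weight w of the feature (A,h₁,…,h_r,h) is 2A[h₁,…,h_r] if h is the control cell. It is the negative of this if h is the − variable whose type is a line. It is 0 otherwise. Entries not indexed by coloured cells count as 0.

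### 5.3 Examples for One Rule

Each rule will select a cell a of highest rank, test whether w(a,X) > θ, and if so add a vector u to the data weights of a. Table 1 gives X, θ and u. Here 1_X is the indicator vector of X.

| Rule | X | θ | u |
|---|---|---|---|
| (I; s→s′) | {e_s} | −1 if s is blank, else 1 | v(s′) − v(s) |
| take at line q | {e_q, A} | 3 | v(q′) − v(q) − 2·1_A |
| put at line q | {e_q} | 1 | v(q′) − v(q) + 2·1_A |
| stop | {e_s}, s the accepting line | 1 | 0 |

*Table 1: The test and the change for each rule.*

For a nonnegative integer vector u, let Up(u) consist of u_i copies of ⟨i⟩⁺ for each i, padded with ⟨∅⟩⁺ to 2N pairs. Define Down(u) likewise with label −. Write u = u⁺ − u⁻ for the positive and negative parts of a vector.

During a rule, two live variables called *heads*, a with label + and b with label −, have g(a) = 3N+t and g(b) = 3N−t. We call t the *tilt*. Each row of Table 2 is one example, except that a split pair is two.

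| Step | Example | Tilt afterwards |
|---|---|---|
| 1 | split ⟨o⟩⁺ | −3N+1 |
| 2 | (4N−1)⟨∅⟩⁺ | N |
| 3 | Down(1_o) | −N |
| 4 | 4N⟨∅⟩⁺ | 3N |
| 5 | split ⟨ō⟩⁻ | 3N−1 |
| 6 | (4N−1)⟨∅⟩⁻ | −N |
| 7 | Up(1_ō) | N |
| 8 | (N+θ)⟨∅⟩⁻ | −θ |
| 9 | 4⟨X⟩⁺ 4⟨X⟩⁻ | −θ−4 / −θ+4 |
| 10 | (N+4+θ)⟨∅⟩⁺ (N+4−θ)⟨∅⟩⁻ | N / −N |
| 11 | Up(0) Down(u⁻) | −N / N |
| 12 | Up(u⁺ + 4·1_X) Down(4·1_X) | N / −N |
| 13 | Up(0) | N |
| 14 | 4N⟨∅⟩⁻ | −3N |

*Table 2: The examples for one rule. Where two tilts appear, the first is for a true test and the second for a false test.*

**Lemma 2.** *Started at rest in a configuration reached by the list of rules, the examples of Table 2 carry out the given rewrite, take or put rule and end at rest.*

### 5.4 Starting and Stopping

Choose J with 2^{−J} ≤ ε, and take new attributes z₁,…,z_J, π and π′. The training set begins as follows.

- **S1.** J examples of length one. The j-th has the attribute z_j and gold label +.
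- **S2.** Ten copies, in one example, of a position with attributes z₁,…,z_J, π and gold label −.
- **S3.** The split pair ⟨π⟩⁺.
- **S4.** (3N−1)⟨π⟩⁺.
- **S5.** The split pair ⟨π′⟩⁻.
- **S6.** (6N−1)⟨∅⟩⁻.

Every position of S2–S6 also gets R *private* attributes, shared only with its identical copies in the same example.

The examples for the rules follow, in the order of the list. For the stop rule we insert five more examples after Step 10:

E1, Up(0), E2, Down(0), E3.

Here E1 is 10L copies of a position with attribute set σ and gold label −. The example E2 is 4L⟨∅⟩⁺. The example E3 is 3L copies of a position with attribute set σ̄ and gold label −. We choose R large, and then L larger. Neither depends on K.

**Lemma 3.** *With probability at least 1−ε, the first presentation of S1–S6 ends at rest with all cells blank. In that event, and as long as each later pass begins at rest, S2–S6 cause no more mistakes. The examples of S1 cause boundedly many more, and these change only weights on the z_j.*

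**Lemma 4.** *Suppose the start succeeded and the stop rule begins at rest. If the current line is not accepting, its examples end at rest with the same cells and arrays. If it is accepting, the run converges.*

## 6 Conclusions

We characterized the sets of K on which the latent perceptron can succeed with bounded error. Under weak separability, success need not be monotone in K, and no computable surplus of latent variables guarantees it.

These are worst-case results. The construction chooses its own attributes and their orders, and it relies on a fixed order of examples. It does not cover reshuffling between passes, or the modified averaging of Sun et al., which feeds averages back into training. We also leave open the exact class of spectra at each fixed feature order.

## Appendix: Proofs

**Proof of Lemma 1.** Let colours be bit vectors, with blank the zero vector, and put ℓ = K−2. By finitely many recolour attempts, the program can seek a cell whose bits satisfy a given condition and alter those bits.

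The number of cells with a given bit on is thus a counter with range 0,…,ℓ. It can be incremented, decremented and tested for both extreme values. Finitely many small K can therefore be recognized and answered from a table, so assume that K is large.

Let r = 0. A fixed number of counters, used as digits, form a counter with any desired range K^{O(1)}. The two halves of a tape of length O(log K) are coded by two such counters. A move of the tape head multiplies or divides them by a constant, using one scratch counter. This is the classical simulation [Minsky, 1967; Fischer et al., 1968].

Let r ≥ 2. With a private "visited" bit, a loop can place a pebble on every cell in turn and then clear that bit everywhere. An array entry can be read by take, followed by put on success.

One loop, keeping a second pebble on the previous cell, records the successor relation of its visiting order in an array and marks the first and last cells. The array stores a binary relation by repeating its second index. A pebble can now move to its successor or predecessor, by looping another pebble over all cells and reading this array.

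Hence r pebbles hold a tape position below ℓ^r, written in base ℓ. Finitely many arrays hold a tape of that length over any fixed alphabet, which suffices for space O(K^r). Building an order from arbitrary choices in this way is a known device in database theory [Abiteboul and Vianu, 1991].

In both cases the program writes K on the tape by starting from 2 and adding 1 for each cell. It then simulates the machine, and loops forever on rejection. Alternating between two copies of the program ensures that no line names itself. ∎

**Proof of Lemma 2.** We verify Table 2 in order. In the updates listed below, each data weight w stays at most 3Λ+6 in absolute value, and each array weight w at most 6. For an array entry with w(a,A) ∈ {0,2}, the extreme cases are 2 → 6 → 2 and 2 → −2 → −4 → 0. So the data part of each score is less than N in absolute value.

*Addresses.* Address positions occur only in take and put rules. These rules change no weight on a pebble attribute, and the control cell already exists.

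On attribute p, the carrier of p leads every other variable by at least 14. If p has no carrier, the control cell does. Two array weights differ by at most 12. Both decodings therefore choose these leaders at the address positions, which contribute no update of their own. So A behaves as an attribute of order 0 whose weights are those of the addressed entry.

*Heads.* When |t| ≤ N, each head has g ≥ 2N and is the unique best variable of its label. For a set Z of attributes put Δ(Z) = (w(a,Z) − w(b,Z))/2. If t + Δ(Z) < 0, then ⟨Z⟩⁺ fires and ⟨Z⟩⁻ does not. If t + Δ(Z) > 0, the reverse holds.

At tilt −N, therefore, Up(u) moves u from b to a and sets the tilt to N. At tilt N it does nothing. Symmetrically, at tilt N, Down(u) moves u from a to b and sets the tilt to −N. At tilt −N it does nothing.

*Steps 1–7.* In Step 1 the variable b with g = 6N leads by more than 4N, and the dead + variable is below every cell. The split pair thus promotes a cell a that maximizes w(·,o), that is, a cell of highest rank.

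Now g(a) = 1, so a is the unique best + variable in Step 2, which fires. Step 3 undoes the change on o. Step 4 returns g(b) to 0.

Steps 5–7 mirror Steps 1–3. They select a live − variable b maximizing w(·,ō), and leave all data weights as they were at rest. By (R2) and the injectivity of the ranking, b has the same type as a. So w(b,·) = −w(a,·) on the data attributes. In take and put rules, a and b are the two variables named in (R3). These two never change identity, since lines are only rewritten to lines.

*Steps 8–14.* After Step 8 we have t + Δ(X) = w(a,X) − θ, which is odd and hence nonzero. By Table 1 and the ranking, it is positive exactly when the rule is applicable.

If it is positive, Step 9 moves 4·1_X from a to b and leaves a negative tilt. Step 10 sets the tilt to N. Step 11 subtracts u⁻ from a, and Step 12 adds u⁺ + 4·1_X. In total a gains u and b loses u.

If it is negative, Step 9 moves 4·1_X from b to a and leaves a positive tilt. Step 10 sets the tilt to −N. Step 11 changes only the tilt, and Step 12 moves 4·1_X back.

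In both cases Step 13 ends with tilt N, and Step 14 restores (R1). Conditions (R2) and (R3) now describe the result of the rule. ∎

**Proof of Lemma 3.** At its first presentation, the j-th example of S1 is decided by 2K independent, identically distributed initial weights. It fires with probability 1/2, independently for different j. Assume that at least one fires, which has probability 1 − 2^{−J}.

Private attributes have weight 0 at their first presentation, so they affect only ties. In S2, some + variable has a positive score and no − variable does. So S2 fires. Some − variable b† gets w(b†,π) = 5, and one + variable gets w = −5 on π.

In S3, b† leads by at least 5. Since K ≥ 2, the promoted variable a† had weight 0 on π. In S4, b† scores 3, a† scores 2, and all others score at most 0. So S4 fires, giving g(a†) = 3N and g(b†) = −3N.

In S5, a† leads by 3N, and some b ≠ b† is promoted. In S6, a† scores 3N−1, b scores 1, and all others score at most 0. So S6 fires, giving g(a†) = −3N and g(b) = 6N. No data attribute has been touched. The weights are at rest, with a† and b† dead.

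After S2, every − weight on z_j is at most 10, and the largest + weight is at least 0. Each later mistake on the j-th example of S1 raises the latter by 1 and raises no − weight. So there are at most 11 such mistakes.

Every position of S2–S6 has fired once. On its private attributes, a gold-label variable therefore leads all wrong variables by at least R. When a pass begins at rest, the remainder of each score at that position is bounded in terms of N and J. If R exceeds twice this bound, the position does not fire again. ∎

**Proof of Lemma 4.** Steps 1–10 proceed as in Lemma 2.

Suppose that the test is false, so the tilt is −N. Then E1 does not fire, Up(0) sets the tilt to N, E2 does not fire, Down(0) sets it to −N, and E3 does not fire. Steps 11–14 finish as before.

Suppose that the test is true, so the tilt is N. Identify tags with their indicator vectors. Apart from the updates of E1–E3, all contributions to the score of any position are bounded by a number C independent of K and L. This includes the effects of Up(0) and Down(0), the private and array attributes, and the remaining mistakes on S1. Take L > C and count weights in units of L. A lead of 2 units then decides any comparison.

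The example E1 fires, giving b the vector 10σ and a the vector −10σ.

On τ and on τ̄, b now scores 10, a scores −10, and all others score 0. So E2 fires. Since K ≥ 2, it adds 4τ to some a′ ≠ a and 4τ̄ to some a″ ≠ a. These two may coincide, and either may be the dead variable. The vector of b becomes 10σ − 4τ − 4τ̄.

On σ̄, b scores −8 and the other − variables score 0. The best + variable is a′ or a″, with score at least 4. So E3 fires. It adds 3σ̄ to some b′ ≠ b and subtracts 3σ̄ from a′ or a″. The scores are now as follows.

| Tag | Best variable with the gold label | Best variable with the wrong label |
|---|---|---|
| τ or τ̄ | at least 5 | at most 3 |
| σ | 12 | at most 8 |
| σ̄ | 6 | at most 4 |

Hence every tagged position in the training set is labelled correctly from now on. Address positions remain correct, because their weights and the array weights have not changed. The example S2 has no tag and remains correct as in Lemma 3. Only the boundedly many mistakes on S1 can still occur. ∎

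**Proof of Theorem 1.** Build the training set from the program of Lemma 1. By Lemmas 2–4 and induction on passes, with probability at least 1−ε each pass performs one sweep of the rules until the program accepts.

If K ∈ S, the program accepts and the run converges. Otherwise Step 1 makes a mistake in every pass. All constants in the construction are computable and independent of K.

For weak separability, give two + variables the weights 2τ and 2τ̄, and two − variables the weights 2σ and 2σ̄. Give both of these + variables weight 1 on every z_j and every pebble attribute. Give both of these − variables weight J+1 on one private attribute of S2. Set all other weights to 0.

At a tagged position the best gold score is at least 4, and the best wrong score is at most 3. At S1 and at address positions these scores are 1 and 0. At S2 they are J+1 and J. So the gold label wins at every position. ∎

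Theorem 2 needs a quantitative perceptron cycling theorem. Boundedness is classical [Block and Levin, 1970], and explicit bounds are due to Amaldi and Hauser [2005]. For completeness we prove the coarse form that we use.

**Lemma 5.** *Let V ⊂ ℤⁿ be a set of vectors of norm at most ρ, where ρ ≥ 1. Starting from W = 0, suppose that every step adds some v ∈ V with W·v ≤ 0. Then always ‖W‖ ≤ λⁿ, where λ = 4ρ^{n+2}.*

*Proof.* Let F range over the subspaces spanned by subsets of V. For v ∈ V∖F we have dist(v,F) ≥ ρ^{−n}, because a nonzero Gram determinant of integer vectors is at least 1. Define

Ψ(W) = max_F (λ^{2 dim F} + dist(W,F)²).

Consider a step W′ = W+v, for which W′·v ≤ ρ². Let F attain Ψ(W′), put j = dim F, and write W′ = α+β with α ∈ F and β ⊥ F.

Suppose that β·v > 0, so that v ∉ F. Comparing F with {0} gives ‖α‖ ≤ λ^j. Comparing F with F + span(v) gives

(β·v)² / dist(v,F)² ≥ λ^{2j}(λ²−1).

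Hence β·v ≥ 3ρ²λ^j, and W′·v ≥ 3ρ²λ^j − ρλ^j > ρ². This is a contradiction.

So β·v ≤ 0, which implies dist(W,F) ≥ ‖β‖ and Ψ(W) ≥ Ψ(W′). Therefore ‖W‖² ≤ Ψ(W) ≤ Ψ(0) ≤ λ^{2n} throughout. ∎

**Proof of Theorem 2.** Since the training set is fixed, the number n of features is polynomial in K. So is the size of the set V of nonzero differences f(h,x_i) − f(h′,x_i). Their norms are bounded independently of K.

A nonzero update v satisfies Θ·v ≤ 0. Thus W·v < 1, and so W·v ≤ 0. By Lemma 5, W takes at most 2^{poly(K)} values.

Given the signs of Θ¹·v for v ∈ V, the value of W at the start of a pass determines the rest of the run. In a convergent run, no such value repeats before the first pass without mistakes. This proves the mistake bound. It also shows that, given the signs, convergence can be decided by simulation in polynomial space.

Now take the admissible initialization Θ¹ = ξ/(mn), with ξ uniform on [0,1)ⁿ. Round each coordinate of ξ down to a multiple of 1/B, where B = 20n|V|. (If V is empty, the run does not depend on ξ.)

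Rounding changes ξ·v by at most n‖v‖_∞/B, and ξ·v has density at most 1/‖v‖_∞. So each sign changes with probability at most 2n/B, and some sign changes with probability at most 1/10.

Enumerate the Bⁿ grid points, decide convergence for each, and take the majority. This uses polynomial space. It decides S because 1/3 + 1/10 < 1/2. ∎

**Proof of Theorem 3.** (a) The three sets are decidable in space O(log K), the primes by trial division. Apply Theorem 1.

(b) For a Turing machine 𝓜, let S consist of those K ≥ 2 such that 𝓜 halts on the blank tape within log₂K steps. This set is decidable in space O(log K), uniformly in 𝓜. It is empty if 𝓜 does not halt, and has the form {K₀, K₀+1, …} otherwise. Theorem 1 computes a training set with this spectrum. Deciding which case holds, or computing a bound on K₀, would decide whether 𝓜 halts.

(c) Apply Theorem 1 to a machine that counts to 2^{2K^r} and then accepts. When the start succeeds, each pass executes at most |Q| instructions, and every pass before acceptance contains a mistake. For large K this gives at least 2^{2K^r}/|Q| ≥ 2^{K^r} mistakes. ∎

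## References

[Abbe and Sandon, 2018] E. Abbe and C. Sandon. Provable limitations of deep learning. arXiv:1812.06369.

[Abiteboul and Vianu, 1991] S. Abiteboul and V. Vianu. Datalog extensions for database queries and updates. *Journal of Computer and System Sciences*, 43.

[Amaldi and Hauser, 2005] E. Amaldi and R. Hauser. Boundedness theorems for the relaxation method. *Mathematics of Operations Research*, 30:939–955.

[Block and Levin, 1970] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26:229–235.

[Brutzkus et al., 2018] A. Brutzkus, A. Globerson, E. Malach and S. Shalev-Shwartz. SGD learns over-parameterized networks that provably generalize on linearly separable data. *ICLR*.

[Buhai et al., 2020] R.-D. Buhai, Y. Halpern, Y. Kim, A. Risteski and D. Sontag. Empirical study of the benefits of overparameterization in learning latent variable models. *ICML*.

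[Chatziafratis et al., 2019] V. Chatziafratis, T. Roughgarden and J. R. Wang. On the computational power of online gradient descent. *COLT*.

[Collins, 2002] M. Collins. Discriminative training methods for hidden Markov models: theory and experiments with perceptron algorithms. *EMNLP*.

[Fischer et al., 1968] P. C. Fischer, A. R. Meyer and A. L. Rosenberg. Counter machines and counter languages. *Mathematical Systems Theory*, 2.

[Jones and Selman, 1974] N. D. Jones and A. L. Selman. Turing machines and the spectra of first-order formulas. *Journal of Symbolic Logic*, 39.

[Minsky, 1967] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall.

[Sun et al., 2009] X. Sun, T. Matsuzaki, D. Okanohara and J. Tsujii. Latent variable perceptron algorithm for structured classification. *IJCAI*.

[Welper, 2020] G. Welper. Universality of gradient descent neural network training. arXiv:2007.13664.
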